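\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Closed-form scale functions and exit-time laws for\\ additive-increase and multiplicative-decrease processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a process that increases at unit speed and is multiplied by proportions in $(0,1)$ at Poisson epochs. For a fixed proportion $p$, van der Hofstad, Kapodistria, Palmowski and Shneer expressed the Laplace transforms of its exit times through two scale functions, one of them given by a recursion. We allow an arbitrary law of the proportions, and also infinitely many small collapses. We solve the one- and two-sided exit problems with a single scale function whose Mellin transform is explicit. For fixed $p$ and a positive lower level, it is a finite sum of exponentials with explicit coefficients.

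For fixed $p$ we then pass from the transforms to the laws. For the exit from $[b,a]$ with $0\le b<pa<\infty$, we locate all but finitely many poles by means of Lambert's function. We prove that the residue series converges absolutely precisely for $t>a-x$, where $x$ is the starting point, and that its sum is then the survival function. We also give finite formulas for the laws when $b>0$, and exact tail asymptotics for these exit times and for downward passage.
\end{abstract}

\section{Introduction}

This paper concerns a growth-collapse process $X=(X_t)_{t\ge0}$ on $[0,\infty)$. Let $\nu$ be a non-zero measure on $(0,1)$ with $\int(1-u)\,\nu(\mathrm du)<\infty$. The process increases at unit speed, and $X_t=uX_{t-}$ at each point $(t,u)$ of a Poisson process with intensity $\mathrm dt\,\nu(\mathrm du)$. If $\xi_t$ is the sum of $-\log u$ over the points up to time $t$, then $\xi$ is a driftless subordinator and, under $\P_x$,
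\begin{equation}\label{model}
X_t=\e^{-\xi_t}\Big(x+\int_0^t\e^{\xi_s}\dd s\Big).
\end{equation}
A finite $\nu$ corresponds to i.i.d.\ proportions applied at a constant rate. The choice $\nu=\lambda\delta_p$ gives the classical additive-increase and multiplicative-decrease (AIMD) process.

These processes model the window size in the Transmission Control Protocol \cite{GRZ,LL}. They also serve as basic examples of growth-collapse systems \cite{BPSZ} and of motion with partial resetting \cite{DB}.

\paragraph{Main contribution.}
We are interested in the exit times
\[
\tau_{\uparrow a}=\inf\{t\ge0\colon X_t>a\},\qquad
\tau_{\downarrow b}=\inf\{t\ge0\colon X_t<b\},\qquad
\tau_{a,b}=\tau_{\uparrow a}\wedge\tau_{\downarrow b}.
\]
Thus $\tau_{a,0}=\tau_{\uparrow a}$ and $\tau_{\infty,b}=\tau_{\downarrow b}$. For finite $\nu$ and $x>b$, replacing $<$ by $\le$ almost surely leaves $\tau_{\downarrow b}$ unchanged. In the notation of \cite{HKPS}, the four basic transforms are
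\begin{align*}
Z_\uparrow(w;x,a)&=\E_x[\e^{-w\tau_{\uparrow a}}],&
L_\uparrow(w;x,a,b)&=\E_x[\e^{-w\tau_{\uparrow a}};\tau_{\uparrow a}<\tau_{\downarrow b}],\\
Z_\downarrow(w;x,b)&=\E_x[\e^{-w\tau_{\downarrow b}}],&
L_\downarrow(w;x,a,b)&=\E_x[\e^{-w\tau_{\downarrow b}};\tau_{\downarrow b}<\tau_{\uparrow a}].
\end{align*}

Upward passage is well understood, also for random proportions; see \cite{BPSZ,LL,LS}, and \cite{Patie} for related power series. The other three problems were treated for $\nu=\lambda\delta_p$ by van der Hofstad, Kapodistria, Palmowski and Shneer \cite[Theorems 2.2--2.4]{HKPS}. They compute $L_\uparrow$ recursively over the intervals $(bp^{-k},bp^{-k-1}]$. They note that they have no formula for the resulting coefficients, and they leave inversion and tail asymptotics for future work. D'Auria and Palmowski \cite{DP} recently extended this approach to finitely many proportions governed by a Markov chain. Their two-sided solution is again recursive and concerns transforms. Scale functions are known to exist for general processes without upward jumps \cite{Noba}, so the task is to compute them.

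We improve the results of \cite{HKPS} in three ways.
\begin{itemize}
\item \emph{Arbitrary collapses.} For every $\nu$ as above, all four transforms are expressed through one function $W_w$ with an explicit Mellin transform (Theorems \ref{scale}--\ref{onesided}).
\item \emph{No recursion.} If $\int(1-u)^{-1}\nu(\mathrm du)<\infty$, we invert the Mellin transform. For $\nu=\lambda\delta_p$ this gives the missing coefficients (Theorem \ref{closed}).
\item \emph{The laws themselves.} For $\nu=\lambda\delta_p$ we give finite formulas for the exit laws when $b>0$ (Theorem \ref{finite}). For $0\le b<pa<\infty$ we locate the large poles and prove a residue expansion with a sharp threshold of absolute convergence (Theorems \ref{zeros} and \ref{expansion}). Exact tail asymptotics follow, also for $\tau_{\downarrow b}$ (Theorem \ref{tails}).
\end{itemize}

\paragraph{Mellin transforms and dominant terms as main methods.}
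We construct $W_w$ as a Volterra series, as Harrison and Resnick \cite{HR} did for storage processes. Our kernel is invariant under dilations, so the Mellin transform of each term is a product. A similar mechanism appears in Vidmar's work on self-similar processes \cite{Vid}.

For the inversion we show that, at every large complex $w$, two consecutive terms of the closed form dominate all the others. This idea is classical for finite exponential sums \cite[Chapter 12]{BC}. Here it must be made uniform over infinitely many terms in order to cover $b=0$. The tail theorem is modelled on Bertoin's result for L\'evy processes \cite{Ber}.

\paragraph{Organisation of the paper.}
Section \ref{sec2} contains the exit identities for general $\nu$. Section \ref{sec3} derives the exit laws for a fixed proportion. Section \ref{sec4} comments on reflected processes and open questions.

\section{Exit identities}\label{sec2}

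For $w\in\mathbb C$, $s\ge0$ and $f\in C^1[0,\infty)$, put
\[
\phi_w(s)=w+\int(1-u^s)\,\nu(\mathrm du),\qquad
\mathcal Af(x)=f'(x)+\int\big(f(ux)-f(x)\big)\,\nu(\mathrm du).
\]
The function $W_w(x,y)$ constructed next is extended by $0$ to $x<y$. We write
\[
V^g_w(x,b)=\int_b^xW_w(x,y)g(y)\dd y,
\]
and we omit the superscript when $g\equiv1$.

\begin{thm}[The scale function]\label{scale}
For each $w\in\mathbb C$ there is a unique continuous function $W_w$ on $\{0\le y\le x\}$ such that
\begin{equation}\label{mellin}
\int_0^xW_w(x,y)\,y^{s-1}\dd y=\sum_{n=0}^\infty\frac{\prod_{k=0}^{n-1}\phi_w(s+k)}{s(s+1)\cdots(s+n)}\,x^{s+n},\qquad s>0.
\end{equation}
It is entire in $w$, and $W_w(x,x)=1$. For $w\ge0$ it is nondecreasing in $x$. Moreover,
\begin{equation}\label{H}
W_w(x,0)=1+wV_w(x,0)=\sum_{n=0}^\infty\frac{x^n}{n!}\prod_{k=0}^{n-1}\phi_w(k).
\end{equation}
If $g$ is continuous on $[0,\infty)$, then $f=V^g_w(\cdot,0)$ belongs to $C^1[0,\infty)$ and $(\mathcal A-w)f=g$.
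\end{thm}

\begin{proof}
Uniqueness is that of the Mellin transform. Let $\bar\nu_w(u)=w+\nu((0,u))$ for $u\in[0,1)$. By Fubini's theorem,
\begin{equation}\label{kernel}
\int_0^z\bar\nu_w(y/z)\,y^{s-1}\dd y=\frac{\phi_w(s)}{s}\,z^s .
\end{equation}
Define
\begin{equation}\label{series}
W_w(x,y)=1+\sum_{n=1}^\infty\ \int_{y=y_0<y_1<\dots<y_n<x}\ \prod_{k=1}^n\bar\nu_w\Big(\frac{y_{k-1}}{y_k}\Big)\dd y_1\cdots\mathrm dy_n .
\end{equation}
Suppose that $x,|w|\le A$, and put $v_k=y_k-y_{k-1}$. Since $y_{k-1}/y_k\le1-v_k/A$, the $k$th factor has modulus at most $\ell(v_k)$, where $\ell(v)=\bar\nu_A(1-v/A)$. By \eqref{kernel}, $\ell$ is integrable on $(0,A)$. Choose $c>0$ with $\int_0^A\e^{-cv}\ell(v)\dd v\le\frac12$. Then the $n$th term of \eqref{series} is at most $\e^{cA}2^{-n}$ in modulus.

Each term is a polynomial in $w$. It is continuous in $(x,y)$ by dominated convergence in the variables $v_k$, because $\bar\nu_w$ is continuous at $0$ and has only countably many discontinuities. This gives the stated regularity, and monotonicity is clear from \eqref{series}.

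Integrating successively over $y_0,\dots,y_n$ with the help of \eqref{kernel} gives \eqref{mellin}. Separating the variable $y_1$ gives
\begin{equation}\label{backward}
W_w(x,y)=1+\int_y^x\bar\nu_w(y/z)\,W_w(x,z)\dd z .
\end{equation}
Now \eqref{H} follows from \eqref{backward} at $y=0$ and \eqref{mellin} at $s=1$.

Finally, let
\[
Tg(z)=\int_0^z\bar\nu_w(y/z)g(y)\dd y=z\int_0^1\bar\nu_w(u)g(uz)\dd u .
\]
The operator $T$ preserves continuity, and $F=\sum_{n\ge0}T^ng$ converges locally uniformly by the bound above. By \eqref{series}, $f(x)=\int_0^xF(z)\dd z$. Hence $f\in C^1$ and
\[
f'(z)-g(z)=TF(z)=wf(z)+\int\big(f(z)-f(uz)\big)\,\nu(\mathrm du).\qedhere
\]
\end{proof}

With this function, the two-sided identities take the form familiar from L\'evy processes \cite{KKR}.

\begin{thm}[Two-sided exit problems]\label{twosided}
Let $w\ge0$ and $0\le b\le x<a<\infty$. Then
\begin{align}
L_\uparrow(w;x,a,b)&=\frac{W_w(x,b)}{W_w(a,b)},\label{Lup}\\
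L_\downarrow(w;x,a,b)&=1+wV_w(x,b)-\frac{W_w(x,b)}{W_w(a,b)}\big(1+wV_w(a,b)\big),\label{Ldown}
\end{align}
and, for bounded measurable $g$,
\begin{equation}\label{resolvent}
\E_x\int_0^{\tau_{a,b}}\e^{-wt}g(X_t)\dd t=\frac{W_w(x,b)}{W_w(a,b)}\,V^g_w(a,b)-V^g_w(x,b).
\end{equation}
These identities extend to $\Re w>0$.
\end{thm}

\begin{proof}
Write $\tau=\tau_{a,b}$ and $L=L_\uparrow(w;x,a,b)$. Up to time $\tau$ the process stays in $[0,a]$. There, any $f\in C^1$ satisfies $|f(uy)-f(y)|\le C(1-u)$. The change-of-variables formula for paths of finite variation and the compensation formula therefore give
\begin{equation}\label{dynkin}
\E_x\big[\e^{-w(\tau\wedge t)}f(X_{\tau\wedge t})\big]-f(x)=\E_x\int_0^{\tau\wedge t}\e^{-ws}(\mathcal A-w)f(X_s)\dd s .
\end{equation}
The choice $w=0$, $f=V_0(\cdot,0)$ shows that $\E_x\tau<\infty$. So we may put $t=\infty$ in \eqref{dynkin}.

First let $b=0$, so that $X_\tau=a$. By Theorem \ref{scale}, $f=W_w(\cdot,0)=1+wV_w(\cdot,0)$ satisfies $(\mathcal A-w)f=0$, which gives \eqref{Lup}. The choice $f=V_w^g(\cdot,0)$ gives \eqref{resolvent} for continuous $g$, and hence for all $g$. In particular, the discounted occupation measure has no atoms. By domination, the same is true for every $b$.

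Now let $b>0$. If $g$ is continuous and vanishes on $[0,b]$, then so does $f=V^g_w(\cdot,0)$. Hence $f(X_\tau)=f(a)\I_{\{\tau_{\uparrow a}<\tau_{\downarrow b}\}}$. By \eqref{dynkin}, the discounted occupation measure on $[b,a]$ has density
\begin{equation}\label{density}
L\,W_w(a,y)-W_w(x,y).
\end{equation}
This is nonnegative almost everywhere. If $x>b$, letting $y\downarrow b$ gives $L\ge W_w(x,b)/W_w(a,b)$.

For the opposite inequality, let $g$ be a continuous probability density supported in $(b-\varepsilon,b)$. Then $f=V^g_w(\cdot,0)\ge0$ and $g(X_s)=0$ for $s<\tau$. So \eqref{dynkin} gives $f(x)\ge Lf(a)$. Letting $\varepsilon\downarrow0$ proves \eqref{Lup} for $x>b$. The case $x=b$ follows by continuity of $W_w$, since the events $\{\tau_{\uparrow a}<\tau_{\downarrow b'}\}$ decrease to $\{\tau_{\uparrow a}<\tau_{\downarrow b}\}$ as $b'\uparrow b$.

Now \eqref{density} gives \eqref{resolvent}. Identity \eqref{Ldown} follows from $w\,\E_x\int_0^\tau\e^{-wt}\dd t=1-L_\uparrow-L_\downarrow$. The last claim follows by analytic continuation, because $L_\uparrow(w;b,a,b)W_w(a,b)=1$ excludes zeros of $W_w(a,b)$ in $\Re w>0$.
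\end{proof}

For the one-sided problems, let $I_w=\int_0^{e_w}\e^{-\xi_t}\dd t$, where $e_w$ is an independent exponential time with rate $w>0$. Such exponential functionals have been studied extensively; see \cite{BY,GRZ,PRS}. In particular, equation \eqref{qeq} below is known \cite{PRS}.

\begin{thm}[One-sided exit problems]\label{onesided}
Let $w>0$. For $0\le x<a$ we have $Z_\uparrow(w;x,a)=W_w(x,0)/W_w(a,0)$. The function
\begin{equation}\label{q}
q_w(y)=w\lim_{a\to\infty}\frac{W_w(a,y)}{W_w(a,0)},\qquad y>0,
\end{equation}
is a positive continuous density of $I_w$. For $0<b\le x$,
\begin{equation}\label{Zdown}
Z_\downarrow(w;x,b)=1+wV_w(x,b)-w\,\frac{\P(I_w>b)}{q_w(b)}\,W_w(x,b).
\end{equation}
\end{thm}

\begin{proof}
The first claim is \eqref{Lup} with $b=0$. By \eqref{resolvent} with $x=b=0$, the ratio in \eqref{q} is the continuous density on $(0,a)$ of the discounted occupation measure up to $\tau_{\uparrow a}$. It is therefore nondecreasing in $a$. It is also positive. Since $\tau_{\uparrow a}\ge a$, the function $q_w$ is a density of $X_{e_w}$ under $\P_0$. Reversing time in \eqref{model} shows that this variable has the law of $I_w$.

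For $y<z<a$ we have $L_\uparrow(w;z,a,y)\ge L_\uparrow(w;z,a,z)$, that is, $W_w(a,y)\le W_w(z,y)W_w(a,z)$. Hence $q_w(y)\le W_w(z,y)q_w(z)$. As $q_w$ is finite almost everywhere, it is locally bounded. Divide \eqref{backward}, with $x=a$, by $W_w(a,0)\ge1+wa$. Monotone convergence gives
\begin{equation}\label{qeq}
q_w(y)=\int_y^\infty\bar\nu_w(y/z)\,q_w(z)\dd z .
\end{equation}
The integral over $(y+\delta,\infty)$ is continuous in $y$ by dominated convergence. The integral over $(y,y+\delta)$ is $O(\int_0^\delta\ell(v)\dd v)$, locally uniformly in $y$, with $\ell$ as in the proof of Theorem \ref{scale}. So $q_w$ is continuous.

Finally, let $a\to\infty$ in \eqref{Ldown}. Dividing numerator and denominator by $W_w(a,0)$ and using monotone convergence, we find that $(1+wV_w(a,b))/W_w(a,b)\to w\P(I_w>b)/q_w(b)$.
\end{proof}

We next invert \eqref{mellin}. Finite complex measures on $(0,1]$ form a commutative Banach algebra under multiplicative convolution, with unit $\delta_1$. Products of measures below are taken in this algebra. We write $(z;p)_n=\prod_{k=0}^{n-1}(1-zp^k)$ and
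\[
c_{ij}=\frac{(-1)^ip^{i(i-1)/2}}{(p;p)_i\,(p;p)_j}.
\]

\begin{thm}[Closed form]\label{closed}
Assume that $\int(1-u)^{-1}\nu(\mathrm du)<\infty$. Put $\lambda=\nu((0,1))$, $\mu=w+\lambda$ and $\nu_k(\mathrm du)=u^k\nu(\mathrm du)$. For $|\mu|>\lambda$ let
\[
\alpha=\prod_{k=0}^\infty\sum_{n=0}^\infty(\nu_k/\mu)^n,\qquad\beta=\prod_{k=0}^\infty(\delta_1-\nu_k/\mu).
\]
Then
\begin{equation}\label{factor}
W_w(x,y)=\iint\e^{\mu(ux-y/v)}\,\I_{\{uvx\ge y\}}\,\alpha(\mathrm du)\,\beta(\mathrm dv).
\end{equation}
In particular, for $\nu=\lambda\delta_p$,
\begin{equation}\label{W}
W_w(x,y)=\sum_{i,j\ge0\colon p^{i+j}x\ge y}c_{ij}\Big(\frac\lambda\mu\Big)^{i+j}\e^{\mu(p^jx-p^{-i}y)} .
\end{equation}
If $y>0$, this sum is finite and \eqref{W} holds for all $\mu\ne0$.
\end{thm}

\begin{proof}
We have $\|\nu_k\|\le\lambda<|\mu|$ and $\sum_k\|\nu_k\|<\infty$. So both products converge, and $\alpha\beta=\delta_1$. Taking moments gives
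\[
\int v^s\beta(\mathrm dv)=\prod_{k=0}^\infty\frac{\phi_w(s+k)}\mu,\qquad
\int u^{s+n}\alpha(\mathrm du)\int v^s\beta(\mathrm dv)=\prod_{k=0}^{n-1}\frac{\phi_w(s+k)}\mu .
\]
Substituting $y=vz$ and expanding the exponential, we also get
\[
\int_0^{uvx}\e^{\mu(ux-y/v)}y^{s-1}\dd y=v^s\sum_{n=0}^\infty\frac{\mu^n(ux)^{s+n}}{s(s+1)\cdots(s+n)} .
\]
Hence the right-hand side of \eqref{factor} has the Mellin transform \eqref{mellin}, and \eqref{factor} holds for almost all $y\in[0,x]$. Both sides are left-continuous in $y\in(0,x]$ and, for $x>0$, right-continuous at $y=0$. Both equal $1$ at $x=y=0$. So \eqref{factor} holds everywhere.

For $\nu=\lambda\delta_p$, apply Euler's identities \cite[Section 1.3]{GR},
\[
(z;p)_\infty=\sum_{i\ge0}c_{i0}z^i,\qquad\frac1{(z;p)_\infty}=\sum_{j\ge0}c_{0j}z^j\qquad(|z|<1),
\]
with $z=(\lambda/\mu)\delta_p$. This gives \eqref{W}. The last claim follows by analytic continuation.
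\end{proof}

We record three consequences for $\nu=\lambda\delta_p$. First, Euler's identities give $\sum_{i+j=k}c_{ij}=0$ for $k\ge1$. So the terms of \eqref{W} with $p^{i+j}x=y>0$ and $i+j\ge1$ cancel. Second, since $(1-p^j)c_{ij}=c_{i,j-1}$, the right derivative satisfies
\begin{equation}\label{ode}
\partial_xW_w(x,y)=\mu W_w(x,y)-\lambda W_w(px,y),\qquad x\ge y .
\end{equation}
This holds for all $w$, by analytic continuation of its integrated form. Third,
\begin{equation}\label{D}
\lim_{a\to\infty}\e^{-\mu a}W_w(a,y)=D_w(y):=\sum_{i=0}^\infty c_{i0}\Big(\frac\lambda\mu\Big)^i\e^{-\mu p^{-i}y},
\end{equation}
locally uniformly in $\Re\mu>0$ and $y>0$. Indeed, only $j=O(\log a)$ occurs in \eqref{W}, so the terms with $j\ge1$ contribute $O(a^C\e^{-(1-p)a\Re\mu})$.

\begin{remark}[Relation to the earlier formulas]\label{relation}
Let $\nu=\lambda\delta_p$ and $w>0$. The coefficients left undetermined in \cite[Remark 2.3]{HKPS} are
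\[
a_{n,k}=\sum_{i=0}^{k-n}c_{in}(\lambda/\mu)^{i+n}\e^{-\mu p^{-i}b}.
\]
The limit $b\downarrow0$ discussed in \cite[Remark 2.2]{HKPS} removes the constraint in \eqref{W}, and the sum factorises. For all $|\mu|>\lambda$,
\begin{equation}\label{W0}
W_w(x,0)=(\lambda/\mu;p)_\infty\sum_{j=0}^\infty\frac{(\lambda/\mu)^j}{(p;p)_j}\,\e^{\mu p^jx}.
\end{equation}
By \eqref{q}, \eqref{D} and \eqref{W0}, $q_w=wD_w/(\lambda/\mu;p)_\infty$. The ratio in \eqref{Zdown} is thus $\int_b^\infty D_w(y)\dd y/D_w(b)$. It equals $(1+\tilde C(w;b))/\mu$, where $\tilde C$ is the constant of \cite[Theorem 2.2]{HKPS}.
\end{remark}

\section{Exit laws for a fixed proportion}\label{sec3}

Throughout this section $\nu=\lambda\delta_p$, $\mu=w+\lambda$ and $0\le b\le x<a$. We assume that $pa>b$. Otherwise $\tau_{a,b}$ is just the minimum of $a-x$ and the first jump epoch. Unless stated otherwise, $a<\infty$. We write
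\[
\Delta(w)=W_w(a,b).
\]

We begin with an elementary inversion. For integers $k\ge0$ and $d\in\mathbb R$, call $\mu^{-k-1}\e^{-\mu d}$ a \emph{monomial with delay $d$}. Let $\mathcal I_t$ act on linear combinations of monomials by
\[
\mathcal I_t\big[\mu^{-k-1}\e^{-\mu d}\big]=\e^{-\lambda t}\,\frac{(t-d)^k}{k!}\,\I_{\{t\ge d\}} .
\]
For $b>0$, integrating \eqref{W} shows that $V_w$ is such a combination:
\begin{equation}\label{V}
V_w(x,b)=\frac1\mu\sum_{p^{i+j}x\ge b}c_{ij}\,p^i\Big(\frac\lambda\mu\Big)^{i+j}\big(\e^{\mu(p^jx-p^{-i}b)}-1\big).
\end{equation}

\begin{thm}[Finite formulas]\label{finite}
Let $b>0$ and $t\ge0$. Put $\delta=(1-p)b/p$,
\[
Q=1-\e^{-\mu(a-b)}\Delta(w),\qquad S_t=\e^{-\mu(a-b)}W_w(x,b)\sum_{0\le n\le(t+x-b)/\delta}Q^n .
\]
Then
\[
\P_x(\tau_{a,b}>t)=\mathcal I_t\big[S_tV_w(a,b)-V_w(x,b)\big].
\]
For $a>x+t$ this also equals $\P_x(\tau_{\downarrow b}>t)$. The measure $\P_x(\tau_{\uparrow a}\in\mathrm dt,\ \tau_{\uparrow a}<\tau_{\downarrow b})$ consists of an atom of mass $\e^{-\lambda(a-x)}$ at $a-x$ and the density $\mathcal I_t[S_t-\e^{-\mu(a-x)}]$.
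\end{thm}

\begin{proof}
By \eqref{W}, $Q$ is a finite combination of monomials with delays $(1-p^j)a+(p^{-i}-1)b\ge\delta$, where $(i,j)\ne(0,0)$. For large real $\mu$, the moduli of its terms sum to less than $1$. Insert $1/\Delta=\e^{-\mu(a-b)}\sum_{n\ge0}Q^n$ into \eqref{resolvent} with $g\equiv1$. This gives an absolutely convergent series of monomials. Those arising from $Q^n$ have delay at least $n\delta-(x-b)$, so $\mathcal I_t$ annihilates them when $n>(t+x-b)/\delta$.

Each monomial is the two-sided Laplace transform of its image $t\mapsto\mathcal I_t[\cdot]$. The first formula now follows from Fubini's theorem, uniqueness of Laplace transforms and right-continuity. The second claim holds because $X_t\le x+t$. For the third, expand \eqref{Lup} in the same way. The only term without a negative power of $\mu$ is $\e^{-\mu(a-x)}$, and it gives the atom.
\end{proof}

The number of terms in these formulas grows with $t$. To describe the law at all large times we need the zeros of $\Delta$. Let
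\[
N=\sup\{k\colon p^ka>b\}\in\{1,2,\dots,\infty\},
\]
so that $N=\infty$ exactly when $b=0$. For integers $0\le k\le N$, denote the terms of $\Delta$ with $i=0$ by
\[
B_k=\frac{(\lambda/\mu)^k}{(p;p)_k}\,\e^{\mu(p^ka-b)} .
\]
For $k\ge1$ their ratios are
\[
\rho_k=\frac{B_k}{B_{k-1}}=\frac{\lambda_k}{\mu}\,\e^{-\mu d_k},\qquad\text{where}\quad\lambda_k=\frac\lambda{1-p^k},\quad d_k=(1-p)p^{k-1}a .
\]
Put $r=|\mu|$, $\sigma=-\Re\mu$, $M=\sup_k|B_k|$ and $\theta=2p/(1+p)$. For $r>1$, let $\kappa=\kappa(\mu)$ be the number of $k\in[1,N]$ with $\sigma d_k\ge\theta\log r$. It is finite. For large $r$,
\begin{equation}\label{kappa}
\kappa\ge1\quad\Longrightarrow\quad\sigma\ge\frac{\theta\log r}{d_1}\quad\text{and}\quad\frac1{d_\kappa}\le\sigma .
\end{equation}
Constants below never depend on $\mu$ or $k$. We write $f\asymp h$ when $|f/h|$ lies between two positive constants.

\begin{lem}[Two dominant terms]\label{dominant}
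There is $\varepsilon>0$ such that the following holds for all large $r$.
\begin{itemize}
\item[(i)] If $\kappa=0$, then $M=|B_0|$ and $\Delta=B_0(1+O(r^{-\varepsilon}))$. If $\kappa\ge1$, then $M=\max(|B_{\kappa-1}|,|B_\kappa|)$ and
\[
\Delta=B_{\kappa-1}(1+\rho_\kappa)+O(r^{-\varepsilon}M).
\]
\item[(ii)] If $\Re w\le1$, then $W_w(x,b)=O(\e^{\sigma(a-x)}M)$. If moreover $g$ has bounded variation, then $V^g_w(y,b)=O(1/r)$ for $y\in[b,a]$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\varepsilon_0=(1-p)/(1+p)$, so that $\theta=1-\varepsilon_0$ and $\theta/p=1+\varepsilon_0$. We have $|\rho_k|=\lambda_k\e^{\sigma d_k}/r$, $\lambda\le\lambda_k\le\lambda_1$ and $d_{k+1}=pd_k$. Therefore
\[
|\rho_k|\ge\lambda r^{\varepsilon_0}\quad(k<\kappa),\qquad|\rho_k|\le\lambda_1r^{-\varepsilon_0}\quad(k>\kappa).
\]
This identifies $M$. Summing two geometric series, we obtain
\begin{equation}\label{geom}
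\sum_{k\ne\kappa-1,\kappa}|B_k|=O(r^{-\varepsilon_0}M).
\end{equation}
For $b=0$, (i) follows because $\Delta=(1+O(1/r))\sum_kB_k$ by \eqref{W0}.

For $b>0$ we must also bound the finitely many terms of \eqref{W} with $i\ge1$ and $k=i+j\le N$. Their exponents satisfy
\[
p^ka-b+\eta\le p^ja-p^{-i}b\le a-b,\qquad\eta=(p^{-1}-1)(p^Na-b)>0,
\]
since $p^ja-p^{-i}b=p^{-i}(p^ka-b)$. If $\sigma<0$, such a term is $O(|B_0|/r)$. If $\sigma\ge0$, it is $O(\e^{-\eta\sigma}|B_k|)$. This is $O(r^{-\varepsilon}M)$ by \eqref{geom} when $\kappa=0$, and by \eqref{kappa} when $\kappa\ge1$. This proves (i).

For (ii), note that $\sigma\ge-\lambda-1$ and that $\sum_{i+j=k}|c_{ij}|$ is bounded in $k$. The terms of $W_w(x,b)$ with $i+j=k$ have $k\le N$ and exponents in $[p^kx-b,a]$. Together they are therefore $O(\e^{\sigma p^k(a-x)}|B_k|)$, which is $O(\e^{\sigma(a-x)}|B_k|)$. Summing with \eqref{geom} gives the first bound. For the second, integration by parts shows that
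\[
\int_b^{p^{i+j}y}\e^{\mu(p^jy-p^{-i}z)}g(z)\dd z=O(1/r)
\]
uniformly over $i,j$ with $p^{i+j}y\ge b$. Finally, $\sum_{i,j}|c_{ij}|(\lambda/r)^{i+j}$ is bounded for $r\ge2\lambda$.
\end{proof}

The lemma suggests that the zeros of $\Delta$ lie near the solutions $\mu=m$ of $\rho_k=-1$, that is, of
\begin{equation}\label{lambert}
m\,\e^{d_km}=-\lambda_k .
\end{equation}
These are the values at $-\lambda_kd_k$ of the branches of Lambert's function, divided by $d_k$.

\begin{thm}[Location of the poles]\label{zeros}
There are $R,C,\varepsilon>0$ with the following property. For each integer $k\in[1,N]$ and each solution $m$ of \eqref{lambert} with $|m|\ge R$, the function $\Delta$ has exactly one zero in the disc
\[
|w+\lambda-m|\le C|m|^{-\varepsilon}/d_k .
\]
These zeros are simple and distinct, and they include all but finitely many zeros of $\Delta$.
\end{thm}

\begin{proof}
We use $\mu$ as the coordinate. There is $c_1\in(0,1)$ with the following property: if $F$ is analytic on $|\zeta|\le1$ and differs there from $1-\e^{-\zeta}$ by at most $c_1$, then $F$ has exactly one zero $\zeta_F$, and
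\begin{equation}\label{rouche}
F(\zeta)\asymp\zeta-\zeta_F,\qquad|\zeta|\le1 .
\end{equation}
To see this, apply Rouch\'e's theorem on $|\zeta|=\frac12$ and on $|\zeta|=1$. Then apply the maximum principle to $F(\zeta)/(\zeta-\zeta_F)$ and to its reciprocal.

Now let $m$ be any point of large modulus with $|1+\rho_k(m)|\le c_1/6$ for some $k\in[1,N]$. Then $-d_k\Re m=\log|m|+O(1)$, so $d_k|m|\ge\frac12\log|m|$. For $\mu=m+\zeta/d_k$ with $|\zeta|\le1$ it follows that
\[
\frac\mu m=1+O\Big(\frac1{\log|m|}\Big),\qquad\rho_k(\mu)=\rho_k(m)\,\e^{-\zeta}\,\frac m\mu,\qquad\sigma d_k=\log r+O(1).
\]
As $p<\theta<1$, the last relation shows that $\kappa=k$ on the whole disc. By Lemma \ref{dominant}(i), the functions
\[
F_0=1+\rho_k,\qquad F_1=\Delta/B_{k-1}
\]
differ by $O(|m|^{-\varepsilon})$ there. Both are within $c_1$ of $1-\e^{-\zeta}$. By \eqref{rouche}, each has exactly one zero, this zero is simple, and $\zeta_{F_0}-\zeta_{F_1}=O(|m|^{-\varepsilon})$.

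Taking for $m$ a large solution of \eqref{lambert} gives the required zero of $\Delta$. Conversely, at a large zero of $\Delta$, Lemma \ref{dominant}(i) forces $\kappa\ge1$ and $\rho_\kappa=-1+O(r^{-\varepsilon})$. Taking this zero as $m$ gives a unique nearby solution of \eqref{lambert} with $k=\kappa$. Since a zero determines $k$ and then the solution, the zeros obtained are distinct.
\end{proof}

The proof yields two further estimates for large $r$. Let $\mathcal Z$ be the zero set of $\Delta$. Then
\begin{equation}\label{lower}
\Delta'(w)\asymp d_\kappa M\quad(w\in\mathcal Z),\qquad
|\Delta(w)|\ge\frac{cM}{1+|\sigma|}\min\{1,\operatorname{dist}(w,\mathcal Z)\}.
\end{equation}
The first is \eqref{rouche} for $F_1$. For the second, Lemma \ref{dominant}(i) gives $|\Delta|\ge cM$ if $\kappa=0$ or $|1+\rho_\kappa|>c_1/6$. In the remaining case, \eqref{rouche} for $F_1$ with $m=\mu$ gives $|\Delta|\ge cMd_\kappa\operatorname{dist}(w,\mathcal Z)$, and we use \eqref{kappa}.

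\begin{remark}[Chains of poles]
For fixed $k$, the standard asymptotics of Lambert's function \cite{Cor} show that the corresponding zeros satisfy
\begin{equation}\label{chain}
d_k\mu=-\log\frac{2\pi n}{\lambda_kd_k}\pm\mathrm i\Big(2\pi n+\frac\pi2\Big)+o(1),\qquad n\to\infty .
\end{equation}
So there is one chain of poles for each consecutive collapse that the process can survive when started just below $a$. To this order, $b$ affects only the number of chains and not their position.
\end{remark}

We can now give the law of the exit time, jointly with the position before exit.

\begin{thm}[Residue expansion]\label{expansion}
Let $g$ be continuous and of bounded variation on $[b,a]$. For every $t>a-x$,
\begin{equation}\label{residues}
\E_x[g(X_t);\,t<\tau_{a,b}]=\sum_{z\in\mathcal Z}\ \operatorname*{Res}_{w=z}\ \e^{wt}\,\frac{W_w(x,b)\,V^g_w(a,b)}{\Delta(w)} .
\end{equation}
The series converges absolutely, and uniformly on $t\ge a-x+\delta$ for each $\delta>0$. The threshold is sharp: for $g\equiv1$ the series does not converge absolutely at any $t\le a-x$.
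\end{thm}

The choice $g\equiv1$ gives $\P_x(\tau_{a,b}>t)$, which is $\P_x(\tau_{\uparrow a}>t)$ when $b=0$. By the Markov property, $g=W_0(\cdot,b)/W_0(a,b)$ gives $\P_x(t<\tau_{\uparrow a}<\tau_{\downarrow b})$, and $1-g$ gives $\P_x(t<\tau_{\downarrow b}<\tau_{\uparrow a})$.

\begin{proof}
By \eqref{W}, $\Delta=O(\e^{ar})$. By Jensen's formula, $\Delta$ has $O(n)$ zeros with $r\le n$. Hence $\sum r^{-1-\eta}$, taken over the large zeros, is finite for every $\eta>0$. Also, there are radii $r_n\in[n,2n]$ such that the circles $|\mu|=r_n$ stay at a fixed positive distance from $\mathcal Z$.

Let $t\ge a-x+\delta$. By Lemma \ref{dominant}(ii), \eqref{lower} and \eqref{kappa}, the residue at a large zero has modulus at most
\[
\frac{C\e^{-\sigma\delta}}{r\,d_\kappa}\le\frac{C\sigma\e^{-\sigma\delta}}r\le C'r^{-1-\theta\delta/(2d_1)} .
\]
This proves absolute and uniform convergence.

Let $u(t)$ be the left-hand side of \eqref{residues}. Its Laplace transform $G(w)$ is the right-hand side of \eqref{resolvent}, which is meromorphic in $\mathbb C$. The inversion formula gives, as a principal value,
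\[
\int_0^tu(s)\dd s=\frac1{2\pi\mathrm i}\int_{\Re w=1}\e^{wt}\,\frac{G(w)}w\dd w .
\]
On the arc $\{|\mu|=r_n,\ \Re w\le1\}$, Lemma \ref{dominant}(ii) and \eqref{lower} give
\[
|\e^{wt}G(w)|\le\frac C{r_n}\Big((1+|\sigma|)\e^{-\sigma(t-a+x)}+\e^{-\sigma t}\Big)=O(1/r_n).
\]
So the integral of $\e^{wt}G(w)/w$ over this arc tends to $0$. Since $\Delta(0)\ge1$, the residue theorem yields
\[
\int_0^tu(s)\dd s=G(0)+\sum_{z\in\mathcal Z}\operatorname*{Res}_{w=z}\e^{wt}\frac{G(w)}w,\qquad t>a-x .
\]
The function $V^g_w(x,b)$ is entire, so termwise differentiation produces the series \eqref{residues}. That series converges locally uniformly. Hence \eqref{residues} holds for almost all $t>a-x$, and then for all of them because $u$ is right-continuous.

For sharpness, take $g\equiv1$ and consider the chain $k=1$. On it, $\sigma d_1=\log r+O(1)$. Relative to $\e^{\mu(x-b)}$, the terms of $W_w(x,b)$ with $i+j=l\ge1$ are together
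\[
O\big((\lambda/r)^l\e^{\sigma(1-p^l)x}\big)=O\big((Cr^{x/a-1})^l\big),
\]
because $(1-p^l)x\le ld_1x/a$. As $x<a$, we get $W_w(x,b)\sim\e^{\mu(x-b)}$. Formula \eqref{V}, which also holds for $b=0$ when $r>\lambda$, gives $V_w(a,b)\sim-1/\mu$. By \eqref{lower}, $\Delta'\asymp\e^{\mu(a-b)}$. The residue therefore has exact order $r^{-1}\e^{\sigma(a-x-t)}$. For $t\le a-x$ this is at least $c/n$ at the $n$th zero in \eqref{chain}, so the series does not converge absolutely.
\end{proof}

Finally we identify the leading term. Here we also allow $a=\infty$, provided that $b>0$. In that case we put $\Delta(w)=D_w(b)$ and $V_w(\infty,b)=\int_b^\infty D_w(y)\dd y$ on the half-plane $\Re w>-\lambda$.

\begin{thm}[Exact tail asymptotics]\label{tails}
Let $0\le b\le x<a\le\infty$ with $pa>b$, and let $b>0$ if $a=\infty$. Then $\Delta$ has a unique zero $-\gamma$ of maximal real part. It is real, negative and simple, and $\gamma<\lambda$ if $a=\infty$. For some $\varepsilon>0$,
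\begin{equation}\label{tail}
\P_x(\tau_{a,b}>t)=\frac{W_{-\gamma}(x,b)\,V_{-\gamma}(a,b)}{\Delta'(-\gamma)}\,\e^{-\gamma t}\big(1+O(\e^{-\varepsilon t})\big),\qquad t\to\infty,
\end{equation}
and the constant in front is positive.
\end{thm}

\begin{proof}
\emph{Step 1: a simple leading zero for $a<\infty$.}
For $\Re w>0$, the function $1/\Delta(w)=L_\uparrow(w;b,a,b)$ is the Laplace transform of a positive measure. Let $-\gamma$ be its abscissa of convergence. Then $\Delta$ has no zeros in $\Re w>-\gamma$, so $\gamma<\infty$ by Theorem \ref{zeros}. By Landau's theorem \cite[Chapter II]{Widder}, the transform of a positive measure is singular at its abscissa of convergence. Hence $\Delta(-\gamma)=0$. Since $\Delta\ge1$ on $[0,\infty)$, we have $\gamma>0$.

For real $s>-\gamma$ and $b\le y\le z\le a$, the strong Markov property gives
\[
L_\uparrow(s;b,a,b)=L_\uparrow(s;b,y,b)\,L_\uparrow(s;y,z,b)\,L_\uparrow(s;z,a,b),
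\]
where a passage from a level to itself contributes $1$. All factors are positive, and hence finite. Also $L_\uparrow(s;y,a,y)\le L_\uparrow(s;y,a,b)$. For all these transforms, \eqref{Lup} thus extends to $\Re w>-\gamma$. In particular, $W_w(y,b)$ and $W_w(a,y)$ have no zeros there and are positive for real $w$. They are therefore nonnegative at $w=-\gamma$.

In fact $W_{-\gamma}(\cdot,b)>0$ on $[b,a)$. Suppose that it had a first zero $y<a$. Then $y>b/p$ by \eqref{W}. By \eqref{ode}, the right derivative at $y$ would be $-\lambda W_{-\gamma}(py,b)<0$, which contradicts nonnegativity.

By \eqref{ode}, both $\partial_wW_w(\cdot,b)$ and $\int_b^{\,\cdot}W_w(\cdot,y)W_w(y,b)\dd y$ vanish on $[0,b]$ and solve
\[
f'(y)=\mu f(y)-\lambda f(py)+W_w(y,b).
\]
They agree by Gronwall's inequality. Hence
\begin{equation}\label{simple}
\Delta'(-\gamma)=\int_b^aW_{-\gamma}(a,y)\,W_{-\gamma}(y,b)\dd y>0 .
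\end{equation}
Here we used $W_{-\gamma}(a,a)=1$, which also gives $V_{-\gamma}(a,b)>0$.

\emph{Step 2: the gap for $a<\infty$.}
For $\Re w>-\gamma$, divide \eqref{ode} by $W_w$ and integrate. This gives
\[
\Delta(w)=\exp\Big\{\mu(a-b)-\lambda\int_{b/p}^aL_\uparrow(w;py,y,b)\dd y\Big\}
=\exp\Big\{\mu(a-b)-\int\e^{-wt}\Lambda(\mathrm dt)\Big\}
\]
for a positive measure $\Lambda$. Since $1-\cos nvt\le n^2(1-\cos vt)$, we obtain
\begin{equation}\label{cyclic}
\frac{|\Delta(s+\mathrm inv)|}{\Delta(s)}\le\Big(\frac{|\Delta(s+\mathrm iv)|}{\Delta(s)}\Big)^{n^2},\qquad s>-\gamma,\ v\in\mathbb R,\ n\in\mathbb N .
\end{equation}
Suppose that $\Delta(-\gamma+\mathrm iv)=0$ with $v\ne0$. As $-\gamma$ is simple, the right-hand side stays bounded when $s\downarrow-\gamma$. So $-\gamma+\mathrm inv$ is a zero for every $n$. But by Lemma \ref{dominant}(i) and \eqref{kappa}, each right half-plane contains only finitely many zeros. This contradiction, together with that finiteness, shows that all other zeros satisfy $\Re w\le-\gamma-2\varepsilon$ for some $\varepsilon>0$.

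Now apply Theorem \ref{expansion} with $g\equiv1$. The finitely many multiple zeros contribute $O(\e^{-(\gamma+\varepsilon)t})$. So do the simple zeros other than $-\gamma$, by absolute convergence at one fixed time. This proves \eqref{tail}.

\emph{Step 3: the case $a=\infty$.}
Let $\gamma(a')$ be the rate for the interval $[b,a']$. By \eqref{tail}, it is nonincreasing in $a'$. Let $\gamma\ge0$ be its limit. By Step 1, $W_s(\cdot,b)>0$ on $[b,\infty)$ for all $s\ge-\gamma$.

If $\gamma\ge\lambda$, then $h=W_{-\lambda}(\cdot,b)$ is positive on $[b,\infty)$. It satisfies $h'(y)=-\lambda h(py)$, so it is nonincreasing there. For large $y$ this gives
\[
h(y/p)\le h(y)\big(1-\lambda(p^{-1}-1)y\big)<0,
\]
which is impossible. Hence $\gamma<\lambda$.

We now let $a'\to\infty$, using the locally uniform convergence \eqref{D}. It gives $D_{-\gamma}(b)=0$ and $D_{-\gamma}\ge0$ on $[b,\infty)$. By Hurwitz's theorem, $D_w(b)\ne0$ for $\Re w>-\gamma$. From \eqref{simple} and Fatou's lemma,
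\[
\Delta'(-\gamma)\ge\int_b^\infty D_{-\gamma}(y)\,W_{-\gamma}(y,b)\dd y .
\]
This integral and $V_{-\gamma}(\infty,b)$ are positive, because $D_w(y)\sim\e^{-\mu y}$ as $y\to\infty$. Inequality \eqref{cyclic} also passes to the limit.

In any strip $0<\eta\le\Re\mu\le\lambda+1$ we have, as $r\to\infty$,
\[
D_w(b)=\e^{-\mu b}\big(1+O(1/r)\big),\qquad V_w(\infty,b)=\mu^{-1}\e^{-\mu b}\big(1+O(1/r)\big).
\]
So the strip contains finitely many zeros. As in Step 2, there is $\varepsilon\in(0,\lambda-\gamma)$ such that $-\gamma$ is the only zero in $\Re w\ge-\gamma-\varepsilon$. By \eqref{Zdown} and Remark \ref{relation}, the Laplace transform of $\P_x(\tau_{\downarrow b}>t)$ is
\[
G(w)=W_w(x,b)\,\frac{V_w(\infty,b)}{D_w(b)}-V_w(x,b).
\]
By \eqref{W} and \eqref{V}, $G(w)=1/\mu+O(r^{-2})$ in the strip. Invert $G(w)-1/\mu$, the transform of $\P_x(\tau_{\downarrow b}>t)-\e^{-\lambda t}$, and move the line of integration from $\Re w=1$ to $\Re w=-\gamma-\varepsilon$. This gives \eqref{tail}.

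It remains to exclude $\gamma=0$. By \eqref{model}, $\E_xX_t$ is bounded, so $\liminf_nX_n<\infty$ almost surely. From any bounded set, $X$ falls below $b$ within one time unit with probability bounded away from $0$. Hence $\tau_{\downarrow b}<\infty$ almost surely, and \eqref{tail} forces $\gamma>0$.
\end{proof}

\section{Discussion and further research}\label{sec4}

\paragraph{Reflected processes.}
For $\nu=\lambda\delta_p$, the passage times of the process reflected at a fixed level have transforms that are rational in $w$, $L_\uparrow$ and $L_\downarrow$; see \cite[Theorems 3.1 and 3.2]{HKPS}. By \eqref{W} and \eqref{V}, they now have finite closed forms. For example, under reflection at $b>0$, the passage time from $x$ to $a$ has transform
\[
L_\uparrow(w;x,a,b)+L_\downarrow(w;x,a,b)\,\frac{L_\uparrow(w;b,a,b)}{1-L_\downarrow(w;b,a,b)}=\frac{1+wV_w(x,b)}{1+wV_w(a,b)} .
\]
We have not considered reflection at the running extrema. For the running infimum, see \cite[Section 6]{DP}.

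\paragraph{Conditioning on survival.}
Let $\nu=\lambda\delta_p$ and $0\le b<pa<\infty$. Theorems \ref{expansion} and \ref{tails} show that the law of $X_t$ given $\tau_{a,b}>t$ converges weakly. The limit has a density proportional to $W_{-\gamma}(a,\cdot)$ on $(b,a)$.

\paragraph{Future directions.}
Section \ref{sec3} is restricted to a fixed proportion, because Lemma \ref{dominant} uses the geometric spacing of the delays $d_k$. We do not know the location of the poles for general $\nu$. For $a=\infty$ we have a finite formula and the tail asymptotics, but no convergent residue expansion, since the series $D_w$ diverges for $\Re w<-\lambda$. It would also be interesting to find an analogue of \eqref{factor} for the Markov-modulated model of \cite{DP}, where the factors need not commute.

\end{document}
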